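# Density-Reweighted Entropic Optimal Transport: Sharp Entrywise Guarantees at Small Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Density-reweighted Entropic Optimal Transport (EOT), introduced by Li, Kluger and Landa, aligns two datasets sampled from manifolds while discounting their sampling densities. Its entrywise guarantees concern a fixed regularization $\varepsilon$, and their proofs give constants exponential in $1/\varepsilon$. We replace these constants by powers of $1/\varepsilon$, with no convexity assumption and no regularity of the unregularized transport map. For $m$ samples from each of two $d$-dimensional manifolds, the entrywise error is $O(\varepsilon^{-2d}\sqrt{\log m/m})$ once $m$ exceeds $\varepsilon^{-\max(d,2)}$ by a polylogarithmic factor. If the manifolds are connected, every entry, however small, has relative error $(m\varepsilon^{\max(d,2)})^{-1/2}$ up to logarithms. Examples show that both exponents are optimal and that the relative bound fails without connectedness. When the densities are estimated, we also improve the fixed-$\varepsilon$ rate of the same algorithm from $(\log m/m)^{1/(d+2)}$ to $(\log m/m)^{\min\{1/2,\,2/(d+2)\}}$. The main tool is an $L^1$ gradient estimate for the Green function of the linearized Sinkhorn equations.

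## 1 Introduction

Many problems in data analysis require matching the observations of one dataset to those of another. Entropic Optimal Transport (EOT) [2] does this for point clouds $\mathbf X=\{x_i\}_{i=1}^m$ and $\mathbf Y=\{y_j\}_{j=1}^n$ in $\mathbb R^D$ by scaling a Gaussian kernel to prescribed row and column sums:

$$W_{ij}=\alpha_i\,\mathcal K_\varepsilon(x_i,y_j)\,\beta_j,\qquad \mathcal K_\varepsilon(x,y)=e^{-\|x-y\|^2/\varepsilon}.\tag{1}$$

Matches are read from the largest entries of each row or column. One therefore needs guarantees for individual entries, and needs them for small $\varepsilon$, where the plan is localized.

Standard EOT responds to the sampling densities as well as to the geometry. Li, Kluger and Landa [1] proposed to discount the densities by an exponent $\theta\in[0,1]$ (Algorithm 1). They proved that the resulting plan, suitably normalized, converges entrywise to a population plan. With known densities their error bound is a multiple of $C'(\varepsilon)\sqrt{\log m/m}$ [1, Theorem 3.2]. With kernel density estimates on $d$-dimensional manifolds it is a multiple of $C'(\varepsilon)(\log m/m)^{1/(d+2)}$ [1, Theorem 3.4].

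Both proofs divide by the smallest entry of the kernel matrix. This makes $C'(\varepsilon)$ exponential in $1/\varepsilon$, so the bounds become uninformative when $\varepsilon$ is much smaller than $1/\log m$.

**Our Contribution.** We determine the worst-case dependence on $\varepsilon$, leaving the algorithm unchanged. For $m=n$ and manifolds of equal dimension $d$, the results are as follows.

- **Absolute error.** One can take $C'(\varepsilon)=C\varepsilon^{-2d}$. The manifolds may be disconnected or have boundary, and the densities need only be bounded above and below (Theorem 3.2).
- **Relative error.** On connected manifolds, all entries have relative error $(m\varepsilon^{\max(d,2)})^{-1/2}$ up to logarithms. For $d\ge2$, this lets $\varepsilon$ decrease almost as fast as the spacing $m^{-1/d}$ of the data (Theorem 3.2).
- **Estimated densities.** The constants remain polynomial for the density estimator used in [1]. At fixed $\varepsilon$, the rate is $\sqrt{\log m/m}$ for $d\le 2$ and is the square of the rate of [1] for $d\ge2$ (Theorem 3.4).
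- **Optimality.** Neither of the two powers of $\varepsilon$ can be improved (Theorem 3.5).

> **Algorithm 1** (density-reweighted EOT [1], in an equivalent form)
>
> **Input:** $\mathbf X$, $\mathbf Y$, positive density estimates $\hat f_i,\hat g_j$, and parameters $\varepsilon>0$, $\theta\in[0,1]$.
>
> 1. Set $\bar w_x=\frac1m\sum_i\hat f_i^{-\theta}$ and $\bar w_y=\frac1n\sum_j\hat g_j^{-\theta}$.
> 2. By Sinkhorn scaling, return the matrix $\mathbf W^{(\theta)}$ of the form (1) such that, for all $i$ and $j$,
> $$\frac1n\sum_j W^{(\theta)}_{ij}\hat g_j^{-\theta}=\sqrt{\bar w_y/\bar w_x},\qquad \frac1m\sum_i W^{(\theta)}_{ij}\hat f_i^{-\theta}=\sqrt{\bar w_x/\bar w_y}.$$

## 2 Related Work

**Uniform Bounds.** The analysis in [1] uses a stability lemma for matrix scaling of the kind proved by Landa [3]; see also Duan, Lyu and Powell [4]. At fixed $\varepsilon$, parametric rates and Lipschitz stability for EOT are known with exponential constants [5, 6].

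The closest work on uniform bounds with polynomial constants is by Belomestny [7]. He bounds the empirical potentials in supremum norm, assuming a polynomial stability estimate for the population Sinkhorn map. He obtains unconditional polynomial rates for costs whose nonseparable part is $O(\varepsilon\log(1/\varepsilon))$ and for certain finite models, and he leaves broader geometries open. Our results at $\theta=0$ give unconditional bounds for the fixed quadratic cost on arbitrary connected compact manifolds.

**Averaged Losses.** Stromme [8] obtained polynomial constants under averaged losses, including on manifolds, and González-Sanz, Nutz and Stromme [9] did so for potentials in empirical $L^2$. Leung, Okada and Wong [10] found the minimax Hellinger rate for the plan density on $[0,1]^d$. For the quadratic cost and $d>4$, their critical sample size is $\varepsilon^{-d/2}$. For entrywise relative accuracy on manifolds, we find the larger worst-case size $\varepsilon^{-d}$. Kato and Wang [11] prove $L^2$ stability of entropic maps when the Brenier potential is smooth and strongly convex.

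**Methods.** We borrow the following ideas.

- Differentiating the scaling equations along a path of marginals is the approach of Carlier, Chizat and Laborde [6].
- Bounding the plan density through its log-Lipschitz continuity appears in [8].
- Testing an elliptic equation against a slowly growing function of its solution is classical for $L^1$ data [12].
- The fact that a Lipschitz convex potential has a Hessian of bounded mass is exploited in [13, 14].
- Delyon and Portier [15] showed that leave-one-out density errors average out in inverse-density weighted sums.

The central new estimate is Lemma B.3, which bounds the Green function of the linearized equations.

## 3 Entrywise Stability and Theoretical Guarantees

Let $\mathbf X$ and $\mathbf Y$ be independent i.i.d. samples from $\mu\,d\omega$ and $\nu\,d\eta$. Here $\omega,\eta$ are the volume measures of manifolds $\mathcal M_x,\mathcal M_y\subset\mathbb R^D$ of dimensions $d_1,d_2\ge1$.

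**Assumption 1.** *The manifolds are smooth, compact and embedded, possibly disconnected and possibly with smooth boundary. The densities $\mu,\nu$ are measurable with values in $[\Lambda^{-1},\Lambda]$.*

Throughout, $n\ge m\ge3$ and $0<\varepsilon\le1/2$. Larger $\varepsilon$ reduces to this range by rescaling the data. Unless stated otherwise, the positive constants $c,C$ depend only on the manifolds and $\Lambda$, and may change from line to line.

For probability measures $P'$ on $\mathcal M_x$ and $Q'$ on $\mathcal M_y$, there is a unique function $\mathcal W[P',Q'](x,y)=u(x)\mathcal K_\varepsilon(x,y)v(y)$, with $u,v$ positive and continuous, such that

$$\int \mathcal W[P',Q'](x,y)\,dQ'(y)=1,\qquad \int \mathcal W[P',Q'](x,y)\,dP'(x)=1\tag{2}$$

for all $x\in\mathcal M_x$ and $y\in\mathcal M_y$; see [16]. The population plan of [1] is $\mathcal W^{(\theta)}_\varepsilon=\mathcal W[P,Q]$, where

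$$P=\mu^{1-\theta}\omega/Z_x,\qquad Q=\nu^{1-\theta}\eta/Z_y,$$

and $Z_x,Z_y$ are the normalizing constants. By uniqueness in (2), the output of Algorithm 1 satisfies

$$\sqrt{\bar w_x\bar w_y}\;W^{(\theta)}_{ij}=\mathcal W[\hat P,\hat Q](x_i,y_j),\qquad \hat P=\sum_i\frac{\hat f_i^{-\theta}}{m\bar w_x}\delta_{x_i},\quad \hat Q=\sum_j\frac{\hat g_j^{-\theta}}{n\bar w_y}\delta_{y_j}.\tag{3}$$

We first give a deterministic stability estimate. For a smooth function $g$ and a finite signed measure $\sigma$ on a $d$-dimensional manifold, write $\sigma(g)=\int g\,d\sigma$ and set

$$[g]_\varepsilon=\sum_{l=1}^{d+1}\varepsilon^l\|\nabla^lg\|_{L^1},\qquad \|\sigma\|_\varepsilon=\sup\big\{|\sigma(g)|:\ \varepsilon\|g\|_{L^1}+[g]_\varepsilon\le1\big\}.$$

Unmarked $L^p$ norms refer to the volume measure.

**Proposition 3.1.** *Under Assumption 1, let $\hat P,\hat Q$ be any probability measures on $\mathcal M_x,\mathcal M_y$ for which $\delta_1=\|\hat P-P\|_\varepsilon$ and $\delta_2=\|\hat Q-Q\|_\varepsilon$ are at most $c$. Then*

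$$\big\|\mathcal W[\hat P,\hat Q]-\mathcal W[P,Q]\big\|_\infty\le \frac{C}{\varepsilon^{d_1+d_2}}\Big(\|\hat P-P\|_{1/2}+\|\hat Q-Q\|_{1/2}+\varepsilon^{\frac{d_1+1}2}\delta_1+\varepsilon^{\frac{d_2+1}2}\delta_2\Big),\tag{4}$$

*where $\|\cdot\|_{1/2}$ is the norm above at $\varepsilon=1/2$. If both manifolds are connected, then also*

$$\big\|\log\mathcal W[\hat P,\hat Q]-\log\mathcal W[P,Q]\big\|_\infty\le C\log(1/\varepsilon)\,(\delta_1+\delta_2).\tag{5}$$

The proof is in Appendix B.2. To state the statistical results, define for a normalizing constant $\lambda>0$

$$\mathcal E_{\rm abs}(\lambda)=\max_{i,j}\big|\lambda W^{(\theta)}_{ij}-\mathcal W^{(\theta)}_\varepsilon(x_i,y_j)\big|,\qquad \mathcal E_{\rm rel}(\lambda)=\max_{i,j}\bigg|\log\frac{\lambda W^{(\theta)}_{ij}}{\mathcal W^{(\theta)}_\varepsilon(x_i,y_j)}\bigg|.$$

For $\tau\ge1$, put $\ell=\tau\log n$ and

$$\rho=\Gamma_{d_1}\sqrt{\frac\ell m}+\Gamma_{d_2}\sqrt{\frac\ell n},\qquad \Gamma_d=\begin{cases}\varepsilon^{-1},&d=1,\\ \varepsilon^{-1}\log(1/\varepsilon),&d=2,\\ \varepsilon^{-d/2},&d\ge3.\end{cases}$$

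**Theorem 3.2.** *Under Assumption 1, run Algorithm 1 with $\hat f_i=\mu(x_i)$ and $\hat g_j=\nu(y_j)$, and let $\lambda=\sqrt{Z_xZ_y}$. If $\rho\le c$, then with probability at least $1-n^{-\tau}$,*

$$\mathcal E_{\rm abs}(\lambda)\le C\varepsilon^{-d_1-d_2}\sqrt{\ell/m},\tag{6}$$

*and, if both manifolds are connected,*

$$\mathcal E_{\rm rel}(\lambda)\le C\log(1/\varepsilon)\,\rho.\tag{7}$$

*The same bounds hold for $\mathcal W[\hat P,\hat Q]$ uniformly on $\mathcal M_x\times\mathcal M_y$.*

The proof is in Appendix B.4. The constant $\lambda$ is the one used in [1], and their condition $m\ge n^\gamma$ gives $\ell\le(\tau/\gamma)\log m$. Thus (6) implies [1, Theorem 3.2], with both the constant and the required sample size polynomial in $1/\varepsilon$. It also covers the segment-and-arc example of [1], whose boundaries and discontinuous densities are excluded there.

The quantity $\varepsilon\log\mathcal W+\|x-y\|^2$ is the sum of the two dual potentials. Hence (7) bounds the uniform error of that sum by $C\varepsilon\log(1/\varepsilon)\rho$.

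For unknown densities we use the smoothness hypothesis and the estimator of [1].

**Assumption 2.** *The manifolds have no boundary, and $\mu,\nu$ are of class $\mathcal C^3$.*

**Definition 3.3** ([1, Definition 3.3]). *The mean-normalized kernel density estimator with bandwidth $h$ is $\hat f_i=q_i/(m^{-1}\sum_kq_k)$, where $q_i=\sum_{k\ne i}e^{-\|x_i-x_k\|^2/h}$. The values $\hat g_j$ are defined likewise.*

**Theorem 3.4.** *Under Assumptions 1 and 2, run Algorithm 1 with these estimators at bandwidths $h_1,h_2$. Let $\lambda'=(\|\mu\|_{L^2}\|\nu\|_{L^2})^\theta\sqrt{Z_xZ_y}$ and*

$$\kappa=h_1+\frac{\ell}{mh_1^{d_1/2}}+h_2+\frac{\ell}{nh_2^{d_2/2}}.$$

*If $\rho+\kappa/\varepsilon\le c$, then with probability at least $1-n^{-\tau}$,*

$$\mathcal E_{\rm abs}(\lambda')\le C\varepsilon^{-d_1-d_2}\big(\sqrt{\ell/m}+\kappa\big),$$

*and, if both manifolds are connected,*

$$\mathcal E_{\rm rel}(\lambda')\le C\log(1/\varepsilon)\,(\rho+\kappa/\varepsilon).$$

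*Here $c,C$ may also depend on $\mu$ and $\nu$.*

The proof is in Appendix B.5. The bandwidths $h_1=(\ell/m)^{2/(d_1+2)}$ and $h_2=(\ell/n)^{2/(d_2+2)}$ give

$$\kappa=2(\ell/m)^{2/(d_1+2)}+2(\ell/n)^{2/(d_2+2)}.$$

These exponents are twice those obtained from [1, Theorem 3.4]. On curves and surfaces, estimating the densities does not change the order of (6) or (7).

The last theorem shows that the powers of $\varepsilon$ are optimal. It takes $\theta=0$, where Theorems 3.2 and 3.4 concern the same matrix and $\lambda=\lambda'=1$.

**Theorem 3.5.** *Let $d_1=d_2=d\ge1$, $m=n$ and $\theta=0$.*

*(a) There are fixed disconnected manifolds and fixed densities satisfying Assumptions 1 and 2 with the following property. For all small $\varepsilon$ and $\varepsilon^{-4d-1}\le m\le e^{1/\varepsilon}$, with probability at least $c$,*

$$\mathcal E_{\rm abs}(1)\ge c\,\varepsilon^{-2d}m^{-1/2}\qquad\text{and}\qquad\mathcal E_{\rm rel}(1)\ge c/\varepsilon.$$

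*(b) There are fixed connected compact manifolds without boundary, and a family of density pairs uniformly bounded in $\mathcal C^3$ and away from zero, with the following property. For all small $\varepsilon$ and all $m\ge\varepsilon^{-\max(d,2)}$, some pair in the family gives, with probability at least $c$,*

$$\mathcal E_{\rm rel}(1)\ge c\,\big(m\varepsilon^{\max(d,2)}\big)^{-1/2}.$$

The proof is in Appendix A. We do not claim optimality of the logarithmic factors, of the exponents when $d_1\neq d_2$, or of the term $\kappa$.

## 4 Examples

This section describes the geometries behind Theorem 3.5. The plan depends on the embeddings only through $\Phi(x,y)=2\langle x,y\rangle$. On a compact manifold, any function $\langle F(x),F'(y)\rangle$ with smooth vector-valued $F,F'$ arises as such a $\Phi$. To see this, take an embedding $\iota$ and use

$$x\mapsto(F(x),\iota(x),0),\qquad y\mapsto(F'(y)/2,0,\iota(y)).$$

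It therefore suffices to specify a manifold, a function $\Phi$ of this form, and the measures.

**Example 1 (a narrow passage between components).** Take a disjoint union of $d$-dimensional tori $N$ and $A_\sigma$, $\sigma\in\{\pm1\}^d$, and let $A=\bigcup_\sigma A_\sigma$. On $N$, put $t=(\cos\alpha_1,\dots,\cos\alpha_d)$ in angular coordinates. Let $\Phi$ be symmetric, with

$$\Phi=t\cdot\sigma\ \text{ on }N\times A_\sigma,\qquad \Phi=-(d+1)\ \text{ on }(N\times N)\cup(A\times A).$$

Let $P=Q$ be uniform in the angles, with $P(N)=1/2$ and $P(A_\sigma)=2^{-d-1}$. The population plan puts almost no mass on $N\times N$. Sampling fluctuations force a mass of order $m^{-1/2}$ onto this block, where it concentrates on a set of volume of order $\varepsilon^{2d}$.

**Example 2 (a small isolated patch).** On the circle put $t=\cos\alpha$ and

$$\Phi(t,t')=tt'-2\chi(t)\chi(t'),$$

where $\chi$ is smooth and even, vanishes for $|t|\le1/2$, and equals $1$ for $|t|\ge3/4$. Choose $P_0,P_1$ with smooth positive densities, invariant under $\alpha\mapsto\pi-\alpha$, such that

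$$P_0(|t|\ge1/2)\le1/3,\qquad P_1(|t|\ge3/4)\ge2/3.$$

Let $P=Q=P_s:=(1-s)P_0+sP_1$. For a suitable $s$, the plan has a peak of height of order $\varepsilon^{-1}$. The $d$-fold product has a peak of height $\varepsilon^{-d}$, and about $\varepsilon^{-d}$ samples are needed to resolve it.

**Example 3 (a slow mode).** Let both manifolds be the unit circle in $\mathbb R^2$. Changing the densities by $O(s\varepsilon)$ can change the logarithm of the plan by order $s$. This accounts for the factor $\varepsilon^{-1}$ in dimension one.

## Appendix A. Details of the Examples: Proof of Theorem 3.5

We use the notion of a regular measure and Lemma B.1 from Appendix B.1. Every plan $W=\mathcal W[P',Q']$ satisfies

$$W(x,y)W(x',y')=W(x,y')W(x',y)\,e^{[\Phi(x,y)+\Phi(x',y')-\Phi(x,y')-\Phi(x',y)]/\varepsilon}.\tag{8}$$

Write $W,\hat W$ for the population and empirical plans, and $\pi=W\,P\otimes Q$, $\hat\pi=\hat W\,\hat P\otimes\hat Q$ for the couplings.

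### A.1 Part (a)

Consider Example 1. Since $P(N)=Q(N)=1/2$, we have $\pi(N\times N)=\pi(A\times A)$. Integrating (8) over $x,y\in N$ and $x',y'\in A$ bounds the product of these two masses by $e^{-2/\varepsilon}$. Lemma B.1 then gives

$$W\le C\varepsilon^{-2d}e^{-1/\varepsilon}\quad\text{on }N\times N.\tag{9}$$

Fix $o\in N$ with $t(o)=0$. The example is invariant under changing the signs of $t_k$ and $\sigma_k$ together, so $W(o,\cdot)$ is constant on $A$. By (2) and (9), this constant is at least $3/2$ for small $\varepsilon$. The same holds for $W(\cdot,o)$.

Apply Theorem 3.2 with $\tau=1$. Since $m\ge\varepsilon^{-4d-1}$, the bound (6) tends to zero with $\varepsilon$. With probability at least $1-1/m$, we therefore have $\hat W(o,\cdot)\ge1$ and $\hat W(\cdot,o)\ge1$ on $A$. On the same event $\hat P,\hat Q$ are regular, by Appendices B.2 and B.4.

For $x\in N$, the function $\hat W(x,\cdot)$ is constant on $A_\sigma$, and hence at most $1/\hat Q(A_\sigma)\le C$ there. In (8), take $x'=y'=o$ and $y\in A_\sigma$ with $t(x)\cdot\sigma=|t(x)|_1$. This gives

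$$\hat W(x,o)\le C\,\hat W(o,o)\,e^{-|t(x)|_1/\varepsilon},$$

and the analogous bound holds for $\hat W(o,y)$, $y\in N$. On $N\times N$, (8) gives $\hat W(x,y)=\hat W(x,o)\hat W(o,y)/\hat W(o,o)$. Integrating with Lemma B.1, we obtain

$$C\varepsilon^{2d}\,\hat W(o,o)\ge\hat\pi(N\times N)\ge\hat P(N)+\hat Q(N)-1.$$

By the central limit theorem, the right side is at least $m^{-1/2}$ with probability at least $c$. Regularity provides sample points $x_i,y_j$ within $\varepsilon$ of $o$, and for these $W^{(0)}_{ij}\ge c\varepsilon^{-2d}m^{-1/2}$. Since $m^{-1/2}\ge e^{-1/(2\varepsilon)}$, comparison with (9) proves both claims. ∎

### A.2 Part (b) for $d\ge2$

Start with the circle of Example 2. By uniqueness, $W=\mathcal W[P_s,P_s]$ is a symmetric function of $(t,t')$, invariant under changing both signs. Put

$$q(s)=\int_{|t'|\ge1/2}W(0,t')\,dP_s.$$

For fixed $\varepsilon$, this is continuous in $s$ by Proposition 3.1. Since $\Phi(0,\cdot)=0$, identity (8) reads

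$$W(t,t')W(0,0)=W(t,0)W(0,t')e^{\Phi(t,t')/\varepsilon}.\tag{10}$$

Suppose $q(s)\ge1/2$ and $|t|\le1/2$. Integrate (10) in $t'$, keeping on the right only those $|t'|\ge1/2$ with $tt'\ge0$. This gives

$$W(t,0)\le4W(0,0)e^{-|t|/(2\varepsilon)}.\tag{11}$$

*Step 1: $q(0)<1/2$ for small $\varepsilon$.* Otherwise, (10) and (11) give

$$W(t,t')\le16W(0,0)e^{-(|t|+|t'|)/(4\varepsilon)}\quad\text{for }|t|,|t'|\le1/2.$$

As $W(0,0)\le C/\varepsilon$ by Lemma B.1, this square has $\pi$-mass at most $C\varepsilon$. But its mass is at least $1/3$ by the choice of $P_0$.

*Step 2: $q(1)>1/2$ for small $\varepsilon$.* For $|t'|<1/2$ and $|a|,|a'|\ge3/4$, identity (8) gives

$$W(0,t')W(a,a')\le W(0,a')W(a,t')e^{-1/(2\varepsilon)}.$$

Integrate in $t',a,a'$. The square $\{|a|,|a'|\ge3/4\}$ has $\pi$-mass at least $1/3$, so $1-q(1)\le3e^{-1/(2\varepsilon)}$.

*Step 3: the peak.* Choose $s$ with $q(s)=1/2$. Integrating (11) over $|t|<1/2$ gives $W(0,0)\ge c/\varepsilon$. Now pass to the $d$-fold products of the manifolds and measures. The plan, again denoted $W$, is the product of the $d$ plans. It satisfies $W\le C\varepsilon^{-d}$ everywhere and $W\ge c\varepsilon^{-d}$ on a product $B_x\times B_y$ of $\varepsilon$-balls.

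*Step 4: sampling.* Since $m\varepsilon^d\ge1$, some $y_j$ lies in $B_y$ with probability at least $c$. Condition on $\mathbf Y$, fix such a $j$, and set

$$V=\frac1m\sum_i\big(W(x_i,y_j)-1\big).$$

The summands are i.i.d. and centered. We have $v:=\mathbb EV^2\asymp(m\varepsilon^d)^{-1}$ and

$$\mathbb EV^4\le3v^2+C(m\varepsilon^d)^{-3}\le Cv^2.$$

The Paley–Zygmund inequality gives $|V|\ge c\sqrt v$ with probability at least $c$. Finally, $m^{-1}\sum_iW^{(0)}_{ij}=1$ implies

$$\mathcal E_{\rm rel}(1)\ge|\log(1+V)|\ge c\min(1,|V|).\qquad∎$$

### A.3 Part (b) for $d=1$

In Example 3, let $W_0$ be the plan for the uniform measures. In this subsection, densities are taken with respect to the uniform probability measure. For $s\in[0,1]$, consider the joint probability density

$$z_s^{-1}W_0(\alpha,\beta)\,e^{s(\cos\alpha-\cos\beta)},$$

and call its marginal densities $p_s,q_s$.

Under $W_0$, the increment $\beta-\alpha\in[-\pi,\pi]$ is symmetric, independent of $\alpha$, and has second moment $O(\varepsilon)$. Taylor expansion in this increment shows that $z_s,p_s,q_s$ all equal $1+O(s\varepsilon)$, the last two in $\mathcal C^3$. The plan for these marginals is $W_s=W_0e^{s(\cos\alpha-\cos\beta)}/(z_sp_sq_s)$, so

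$$\log(W_s/W_0)=s(\cos\alpha-\cos\beta)+O(s\varepsilon).$$

Take $s=c_1/(\varepsilon\sqrt m)$ with $c_1$ small. The laws of the data under the parameters $s$ and $0$ have relative entropy at most $Cc_1^2$, and hence total variation distance at most $1/4$.

Under parameter $0$, with probability at least $3/4$ some sample pair has $\cos\alpha_i-\cos\beta_j\ge1$. At this pair the two targets differ by at least $s/2$ in logarithm, so $\mathbf W^{(0)}$ has relative error at least $s/4$ for one of them. By the total variation bound, the probabilities of $\{\mathcal E_{\rm rel}(1)\ge s/4\}$ in the two models sum to at least $1/2$. ∎

## Appendix B. Proofs and Related Background

### B.1 Auxiliary Lemmas for the Proof of Proposition 3.1

Balls are Euclidean balls centered on the manifold and intersected with it. We use three standard facts about compact smooth embedded manifolds:

- A ball of radius $r\le1$ has volume comparable to $r^d$.
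- The trace inequality $\|g\|_{L^1(\partial\mathcal M)}\le C(\|g\|_{L^1}+\|\nabla g\|_{L^1})$ holds.
- The Poincaré inequality $\|g-\bar g\|_{L^1}\le C\|\nabla g\|_{L^1}$ holds, where $\bar g$ equals the mean of $g$ on each component.

Call a probability measure on a $d$-dimensional manifold *regular* if every $\varepsilon$-ball has mass between $c\varepsilon^d$ and $C\varepsilon^d$. In this subsection, $P,Q$ denote arbitrary regular measures and $W=\mathcal W[P,Q]$. We write

$$W(x,y)=e^{[\Phi(x,y)-\varphi(x)-\varphi^*(y)]/\varepsilon},\qquad\varphi(x)=\varepsilon\log\int e^{[\Phi(x,y)-\varphi^*(y)]/\varepsilon}dQ(y).$$

The second formula extends $\varphi$ smoothly to $\mathbb R^D$, with $|\nabla\varphi|\le C$. The same holds for $\varphi^*$.

**Lemma B.1.** *If $\|x-x'\|\le\varepsilon$ and $\|y-y'\|\le\varepsilon$, then $W(x,y)\le CW(x',y')$. If $F\ge0$ satisfies $F(x)\le CF(x')$ whenever $\|x-x'\|\le\varepsilon$, then*

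$$\int F\,dP\asymp\int F\,d\omega,\qquad\sup F\le C\varepsilon^{-d_1}\int F\,dP.$$

*In particular, $\int W(x,y)\,d\omega(x)\asymp1$ and $W\le C\varepsilon^{-\min(d_1,d_2)}$.*

*Proof.* The function $\log W$ is $C/\varepsilon$-Lipschitz, which gives the first claim. Next, $\int_{B(x,\varepsilon)}F\,dP\asymp\varepsilon^{d_1}F(x)$. This bounds the supremum, and integrating it against $d\omega(x)$ gives the comparison of integrals. For the last claims, apply this to $W(\cdot,y)$ and, symmetrically, to $W(x,\cdot)$. ∎

From now on $\nabla$, $\operatorname{div}$ and $\Delta$ act in $x$ on $\mathcal M_x$. Let $\mathbb E_x$ denote expectation over independent $y,y'$ with law $W(x,\cdot)Q$. Inside $\mathbb E_x$, abbreviate $f=f(y)$ and $f'=f(y')$. For continuous $f$ on $\mathcal M_y$, define

$$Tf(x)=\mathbb E_xf,\qquad H=|\nabla\Phi(x,y)-\nabla\Phi(x,y')|+\varepsilon,\qquad J(f)=\int\mathbb E_x\big[|f-f'|\,H\big]\,d\omega(x).$$

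**Lemma B.2.** *We have $[Tf]_\varepsilon\le CJ(f)$ and $[W(\cdot,y)]_\varepsilon\le C$. For every continuous $w\ge0$,*

$$\int\mathbb E_x\big[(w+w')H^2\big]\,d\omega\le C\Big(J(w)+\varepsilon\int w\,dQ\Big).\tag{12}$$

*Proof.* Work in a fixed finite atlas. Let $x_z$ be the point with coordinates $x+\varepsilon z$, and set $a_y(z)=[\Phi(x_z,y)-\Phi(x,y)]/\varepsilon$. By (2),

$$W(x_z,y)=\frac{W(x,y)e^{a_y(z)}}{\mathbb E_xe^{a_y(z)}},\qquad Tf(x_z)-Tf(x)=\frac{\mathbb E_x\big[(f-f')(e^{a_y(z)}-e^{a_{y'}(z)})\big]}{2\,\mathbb E_xe^{a_y(z)}}.$$

We have $a_y(0)=0$ and $\partial^\beta a_y(0)=\varepsilon^{|\beta|-1}\partial^\beta\Phi(x,y)$ for $|\beta|\ge1$. For $1\le|\beta|\le d_1+1$, these derivatives are bounded by $C$, and their values at $y$ and $y'$ differ by at most $CH$. Differentiating at $z=0$ gives, for $1\le l\le d_1+1$,

$$\varepsilon^l|\nabla^lW|\le CW,\qquad\varepsilon^l|\nabla^lTf(x)|\le C\,\mathbb E_x\big[|f-f'|H\big].$$

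Integration in $x$ proves the first two claims.

For (12), put $p=\varepsilon\nabla\log W=\nabla\Phi-\nabla\varphi$. Then $|p|\le C$, and differentiating (2) gives $\mathbb E_xp=0$. Since $H=|p-p'|+\varepsilon$, independence yields

$$\mathbb E_x\big[(w+w')H^2\big]\le4\,\mathbb E_x\big[w|p|^2\big]+4\,Tw\;\mathbb E_x|p|^2+4\varepsilon^2\,Tw.\tag{13}$$

A direct computation gives

$$W|p|^2=\varepsilon W(\Delta\varphi-\Delta\Phi)+\varepsilon\operatorname{div}(Wp).\tag{14}$$

Integrating (14) against $dQ(y)$ gives $\mathbb E_x|p|^2\le\varepsilon(\Delta\varphi+C)$. Integrating it against $w(y)\,dQ(y)\,d\omega(x)$ gives

$$\int\mathbb E_x\big[w|p|^2\big]d\omega\le\varepsilon\int Tw\,(\Delta\varphi+C)\,d\omega+C\varepsilon\|Tw\|_{L^1(\partial\mathcal M_x)}.$$

Green's formula and $|\nabla\varphi|\le C$ give

$$\int Tw\,\Delta\varphi\,d\omega\le C\|\nabla Tw\|_{L^1}+C\|Tw\|_{L^1(\partial\mathcal M_x)}.$$

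By the trace inequality, the integral of (13) is therefore at most $C\varepsilon(\|\nabla Tw\|_{L^1}+\|Tw\|_{L^1})$. The first claim bounds $\varepsilon\|\nabla Tw\|_{L^1}$ by $CJ(w)$, and Lemma B.1 bounds $\|Tw\|_{L^1}$ by $C\int w\,dQ$. ∎

Define

$$s(y,y')=\int W(x,y)W(x,y')\,dP(x),\qquad Sf(y)=\int s(y,y')f(y')\,dQ(y').$$

The Markov kernel $s$ is symmetric, continuous and strictly positive. Hence $S$ strictly contracts oscillations, and $I-S$ is invertible on continuous functions of $Q$-mean zero. For bounded $f_1,f_2$,

$$\int f_1\,(I-S)f_2\,dQ=\frac12\iint(f_1-f_1')(f_2-f_2')\,s\,dQ\,dQ=\frac12\int\mathbb E_x\big[(f_1-f_1')(f_2-f_2')\big]dP.\tag{15}$$

Fix $(x_0,y_0)$, and let $G$ be the mean-zero solution of

$$(I-S)G=r,\qquad r=s(y_0,\cdot)-W(x_0,\cdot).\tag{16}$$

Here $\int r\,dQ=0$, $\|r\|_{L^1(Q)}\le2$, and $\|r\|_\infty+\|s\|_\infty\le C\varepsilon^{-d_1}$.

**Lemma B.3** (Green function estimates).

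*(i) If $\mathcal M_x$ is connected, then $J(G)\le C\log(1/\varepsilon)$.*

*(ii) In general, with $R=\varepsilon^{-d_1-d_2}/W(x_0,y_0)$, we have $\|G\|_{L^\infty(Q)}\le CR$ and $J(G)\le C\sqrt{\varepsilon R}$.*

*Proof.* Let $F$ be continuous and nondecreasing, and use (15) with $f_1=F(G)$ and $f_2=G$. The expression inside $\mathbb E_x$ is nonnegative and does not depend on $x$. Lemma B.1 therefore allows us to replace $P$ by $\omega$, which gives

$$\int\mathbb E_x\big[(G-G')(F(G)-F(G'))\big]d\omega\le C\|F(G)\|_{L^\infty(Q)}.\tag{17}$$

*(i)* Write $J=J(G)$, which is finite, and let $\bar g$ be the volume mean of $TG$. By Lemma B.1, the bound $H\ge\varepsilon$, the Poincaré inequality and Lemma B.2,

$$\int|G-\bar g|\,dQ\le C\int\mathbb E_x|G-\bar g|\,d\omega\le C\int\mathbb E_x|G-G'|\,d\omega+C\|TG-\bar g\|_{L^1}\le\frac{CJ}\varepsilon.$$

Since $G$ has mean zero and $G=SG+r$, it follows that

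$$\|G\|_{L^1(Q)}\le CJ/\varepsilon,\qquad\|G\|_\infty\le C\varepsilon^{-d_1-1}(1+J).\tag{18}$$

Take $F=\operatorname{arsinh}$ and $w=\sqrt{1+G^2}$. The derivative of $F$ between $G$ and $G'$ is at least $1/(w+w')$. Also $J(w)\le J$, and $\varepsilon\int w\,dQ\le C(1+J)$ by (18). The Cauchy–Schwarz inequality, followed by (17), (18) and (12), gives

$$J^2\le\int\mathbb E_x\frac{(G-G')^2}{w+w'}\,d\omega\cdot\int\mathbb E_x\big[(w+w')H^2\big]d\omega\le C\log\!\big(C\varepsilon^{-d_1-1}(1+J)\big)\,(1+J).$$

Thus either $J\le1$ or $J\le C\log(1/\varepsilon)+C\log(1+J)$. Both cases imply (i).

*(ii)* Let $\zeta$ be continuous with $Q$-mean zero, and put $b=(I-S)^{-1}\zeta$. Let $t$ be a median of $b$ under $Q$ conditioned on $B(y_0,\varepsilon)$. Taking $f_1=\mathbf 1_{\{b>t\}}$ and $f_2=b$ in (15) gives

$$\iint_{b(y)>t\ge b(y')}\big(b(y)-b(y')\big)s(y,y')\,dQ\,dQ\le\|\zeta\|_{L^1(Q)}.$$

Restrict $y'$ to $B(y_0,\varepsilon)\cap\{b\le t\}$. This set has mass at least $c\varepsilon^{d_2}$, and on it $s(y,y')\ge c\,s(y,y_0)$. Repeating the argument for $-b$ and adding, we obtain

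$$\int|b-t|\,s(y_0,\cdot)\,dQ\le C\varepsilon^{-d_2}\|\zeta\|_{L^1(Q)}.$$

Restricting the integral defining $s$ to $B(x_0,\varepsilon)$ gives

$$s(y_0,y)\ge c\varepsilon^{d_1}W(x_0,y_0)W(x_0,y).$$

Together with $W(x_0,y_0)\le C\varepsilon^{-d_1}$, this shows $|r|\le C\varepsilon^{d_2}R\,s(y_0,\cdot)$. By symmetry of $S$,

$$\Big|\int G\zeta\,dQ\Big|=\Big|\int r\,(b-t)\,dQ\Big|\le CR\,\|\zeta\|_{L^1(Q)}.$$

Since $G$ has mean zero, the bound extends to all continuous $\zeta$, and so $\|G\|_{L^\infty(Q)}\le CR$. Finally, use Cauchy–Schwarz, (17) with $F$ the identity, and (12) with $w=1$. This gives $J(G)^2\le CR\varepsilon$. ∎

### B.2 Proof of Proposition 3.1

*Step 1: regularity.* A smooth bump $g$ of height one at scale $\varepsilon$ has $\varepsilon\|g\|_{L^1}+[g]_\varepsilon\le C\varepsilon^{d_1}$. Hence $|(\hat P-P)(g)|\le C\delta_1\varepsilon^{d_1}$. Apply this to bumps lying below and above the indicator of an $\varepsilon$-ball. It shows that $\hat P$ is regular when $\delta_1\le c$, and likewise $\hat Q$. With $\sigma=\hat P-P$, all the measures $P_t=P+t\sigma$, $0\le t\le1$, are regular with common constants.

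*Step 2: differentiation.* Let $W_t=\mathcal W[P_t,Q]$. Fix $t_0$, and use the notation of Appendix B.1 for the pair $(P_{t_0},Q)$. For $b\in\mathcal C(\mathcal M_y)$, put

$$\Xi(t,b)=b+\log\int\frac{W(x,\cdot)}{(Te^b)(x)}\,dP_t(x).$$

The function $We^{b}/Te^b$ satisfies (2) for $(P_t,Q)$ exactly when $\Xi(t,b)=0$. Since $\int e^{\Xi}dQ=1$, it is enough that $\Xi(t,b)$ be constant.

On continuous functions modulo constants, $\Xi$ is smooth near $(t_0,0)$, and its derivative in $b$ there is the invertible operator $I-S$. By the implicit function theorem, $t\mapsto\log W_t$ is continuously differentiable in supremum norm. Its derivative at $t_0$ is $\dot b(y)-T\dot b(x)$, where

$$(I-S)\dot b=-\zeta,\qquad\zeta(y)=\sigma\big(W(\cdot,y)\big).$$

By (16),

$$\dot b(y_0)-T\dot b(x_0)=\int r\dot b\,dQ-\zeta(y_0)=-\int G\zeta\,dQ-\zeta(y_0).$$

Therefore

$$\frac d{dt}\log W_t(x_0,y_0)\Big|_{t=t_0}=-\sigma(TG)-\sigma\big(W(\cdot,y_0)\big).\tag{19}$$

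*Step 3: estimates.* Let $\bar g$ equal the mean of $TG$ on each component of $\mathcal M_x$. By Lemmas B.1 and B.2 and the Poincaré inequality, the absolute value of (19) is at most

$$|\sigma(\bar g)|+C\big(1+J(G)\big)\delta_1.$$

If $\mathcal M_x$ is connected, then $\sigma(\bar g)=0$, and Lemma B.3(i) bounds this expression by $C\log(1/\varepsilon)\delta_1$.

In general, $\bar g$ is locally constant, and $|\bar g|\le CR$ by Lemma B.3(ii). Thus $|\sigma(\bar g)|\le CR\|\sigma\|_{1/2}$. Multiplying by $W(x_0,y_0)$ and using $W(x_0,y_0)\le C\varepsilon^{-d_2}$, we get

$$\Big|\frac d{dt}W_t(x_0,y_0)\Big|\le C\,W(x_0,y_0)\Big(R\|\sigma\|_{1/2}+\big(1+\sqrt{\varepsilon R}\big)\delta_1\Big)\le\frac C{\varepsilon^{d_1+d_2}}\Big(\|\sigma\|_{1/2}+\varepsilon^{\frac{d_1+1}2}\delta_1\Big).$$

Integrate these bounds over $t\in[0,1]$. Then hold $\hat P$ fixed and move $Q$ to $\hat Q$, exchanging the roles of the manifolds. Adding the two contributions proves (4) and (5). ∎

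### B.3 Auxiliary Lemmas for the Proofs of Theorems 3.2 and 3.4

We work on $\mathcal M_x$ and write $d=d_1$; the statements for $\mathcal M_y$ are identical. Put

$$a_j=\min\big\{(2^j\varepsilon)^{-1},(2^j\varepsilon)^{-d-1}\big\},\qquad j\ge0.$$

**Lemma B.4.** *There are families $\Psi_j$, each consisting of at most $C2^{jd}$ functions on $\mathcal M_x$, such that*

$$\|\psi\|_\infty\le C2^{jd},\qquad\|\psi\|_{L^1}\le C\qquad(\psi\in\Psi_j),\tag{20}$$

*and such that every finite signed measure $\sigma$ satisfies*

$$\|\sigma\|_\varepsilon\le C\,\mathcal N(\sigma),\qquad \mathcal N(\sigma):=\sum_{j\ge0}a_j\max_{\psi\in\Psi_j}|\sigma(\psi)|.$$

*Proof.* Let $\varepsilon\|g\|_{L^1}+[g]_\varepsilon\le1$. Split $g$ by a fixed partition of unity and read each piece in its chart. In boundary charts, extend the piece by higher-order reflection. Each resulting $g_0\in\mathcal C^{d+1}(\mathbb R^d)$ is supported in a fixed compact set and satisfies

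$$\|g_0\|_{L^1}+\|\nabla g_0\|_{L^1}\le C/\varepsilon,\qquad\|\nabla^{d+1}g_0\|_{L^1}\le C\varepsilon^{-d-1}.$$

Expand $g_0$ in continuous, compactly supported orthogonal wavelets that annihilate polynomials of degree at most $d$ [17]. Normalize the level-$j$ functions as $2^{jd}\psi(2^j\cdot-k)$, so that their coefficients are $\int g_0(z)\psi(2^jz-k)\,dz$.

Let $l\in\{1,d+1\}$. Approximate $g_0$ in $L^1$ by a polynomial of degree less than $l$ on a cube of side $C2^{-j}$ containing the wavelet's support. This bounds the coefficient by $C2^{-jl}$ times the integral of $|\nabla^lg_0|$ over the cube. The cubes have bounded overlap, so the absolute values of the level-$j$ coefficients sum to at most $Ca_j$. We include the scaling functions at level $0$; their coefficients sum to at most $C\|g_0\|_{L^1}\le Ca_0$.

The expansion converges uniformly because $\sum_ja_j2^{jd}<\infty$. Let $\Psi_j$ consist of the level-$j$ functions meeting the fixed compact sets, transferred to the manifold and set to zero outside their charts. Termwise integration against $\sigma$ proves the claim. ∎

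Below, "with high probability" means with probability at least $1-e^{-K\ell}$, where the constant $K$ can be made as large as needed by adjusting $c$ and $C$. Since $\ell\ge\log n\ge1$, we may intersect $Cn$ such events.

We use Bernstein's inequality in the following form. An average of $m$ independent centered variables, each with modulus and variance at most $B$, has modulus at most $\sqrt{2Bt/m}+Bt/m$ with probability at least $1-2e^{-t}$.

**Lemma B.5.** *Suppose $\Gamma_d\sqrt{\ell/m}\le1$. To each $\psi\in\Psi_j$ attach deterministic functions $\psi_1,\dots,\psi_m$ satisfying (20), possibly with a larger constant. Then with high probability,*

$$\sum_ja_j\max_{\psi\in\Psi_j}\Big|\frac1m\sum_i\big(\psi_i(x_i)-\mathbb E\psi_i(x_i)\big)\Big|\le C\,\Gamma_d\sqrt{\ell/m}.$$

*Proof.* Apply Bernstein's inequality with $B=C2^{jd}$ and $t=C(\ell+j)$, and take a union bound. With high probability, for every $j$ the maximum is at most

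$$C\sqrt{2^{jd}(\ell+j)/m}+C\,2^{jd}(\ell+j)/m.$$

The hypothesis implies $\log(1/\varepsilon)\le C\ell$. Splitting the geometric sums at $2^j=1/\varepsilon$ gives

$$\sum_ja_j2^{jd/2}\sqrt{\ell+j}\le C\Gamma_d\sqrt\ell,\qquad\sum_ja_j2^{jd}(\ell+j)\le C\Gamma_d^2\,\ell.$$

The claim follows because $\Gamma_d^2\ell/m\le\Gamma_d\sqrt{\ell/m}$. ∎

### B.4 Proof of Theorem 3.2

Let $\tilde P=m^{-1}\sum_i\mu(x_i)^{-\theta}\delta_{x_i}$, so that $\hat P=\tilde P/\tilde P(1)$. Lemmas B.4 and B.5, with $\psi_i=\psi\mu^{-\theta}$, give with high probability

$$\delta:=\|\tilde P-Z_xP\|_\varepsilon\le C\Gamma_{d_1}\sqrt{\ell/m}.$$

Testing against a constant gives $|\tilde P(1)-Z_x|\le C\varepsilon\delta$. Since $\|P\|_\varepsilon\le C/\varepsilon$ and $\delta$ is small,

$$\|\hat P-P\|_\varepsilon\le\frac{\delta+|\tilde P(1)-Z_x|\,\|P\|_\varepsilon}{\tilde P(1)}\le C\delta.\tag{21}$$

The same argument at $\varepsilon=1/2$ gives

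$$\|\hat P-P\|_{1/2}+|\bar w_x-Z_x|\le C\sqrt{\ell/m}.$$

The analogous bounds hold for $\hat Q$. Since $\varepsilon^{(d+1)/2}\Gamma_d\le C$ for every $d$, Proposition 3.1 gives the stated uniform bounds for $\mathcal W[\hat P,\hat Q]$.

It remains to replace $\sqrt{\bar w_x\bar w_y}$ in (3) by $\lambda$. This multiplies each entry by $1+O(\sqrt{\ell/m})$. The change is absorbed by (7). It is also absorbed by (6), because $\mathcal W[\hat P,\hat Q]\le C\varepsilon^{-d_1}$ by Lemma B.1. ∎

### B.5 Proof of Theorem 3.4

Write $d=d_1$, $h=h_1$ and $\kappa_1=h+\ell/(mh^{d/2})$. Define

$$k_h(x,z)=\frac{e^{-\|x-z\|^2/h}}{(\pi h)^{d/2}},\qquad\mu_h(x)=\int k_h(x,\cdot)\,\mu\,d\omega,\qquad\hat p_i=\frac1{m-1}\sum_{k\ne i}k_h(x_i,x_k).$$

We use two known results.

- *Kernel bias* ([18, Lemma 8]; see also [1, Lemma B.4]). Under Assumptions 1 and 2, for small $h$ we have $\|\mu_h-\mu\|_\infty\le Ch$ and $\sup_x\int k_h(x,\cdot)\,d\omega\le C$.
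- *Decoupling* [19, Theorem 1]. Let $F$ take values in a separable Banach space, and let $(x_k')$ be an independent copy of $(x_k)$. For a universal $C$ and all $t>0$,
$$\mathbb P\Big(\Big\|\sum_{i\ne k}F(x_i,x_k)\Big\|\ge t\Big)\le C\,\mathbb P\Big(C\Big\|\sum_{i\ne k}F(x_i,x_k')\Big\|\ge t\Big).$$

For $\vartheta\in[-1,1]$, let $\tilde P_\vartheta=m^{-1}\sum_i\hat p_i^{-\vartheta}\delta_{x_i}$. We claim that with high probability,

$$\|\tilde P_\vartheta-\mu^{1-\vartheta}\omega\|_\varepsilon\le C\big(\Gamma_d\sqrt{\ell/m}+\kappa_1/\varepsilon\big).\tag{22}$$

*Expansion of the weights.* Put $\xi_i=\hat p_i-\mu_h(x_i)$. Apply Bernstein's inequality conditionally on $x_i$, with $B=Ch^{-d/2}$. With high probability, $\max_i|\xi_i|\le C\sqrt{\kappa_1}$. Taylor's formula then gives

$$\hat p_i^{-\vartheta}=\mu(x_i)^{-\vartheta}-\vartheta\,\mu(x_i)^{-\vartheta-1}\xi_i+O(\kappa_1).$$

The empirical measure weighted by the first term differs from $\mu^{1-\vartheta}\omega$ by at most $C\Gamma_d\sqrt{\ell/m}$, as in Appendix B.4. By Lemma B.5 with $\psi_i=|\psi|$, the remainder contributes to $\mathcal N$ at most

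$$C\kappa_1\sum_ja_j\max_{\psi\in\Psi_j}\frac1m\sum_i|\psi(x_i)|\le C\kappa_1\Big(\sum_ja_j+1\Big)\le\frac{C\kappa_1}{\varepsilon}.$$

*The linear term.* It remains to bound $\mathcal N(U)$, where

$$U=\frac1{m(m-1)}\sum_{i\ne k}\mu(x_i)^{-\vartheta-1}\big(k_h(x_i,x_k)-\mu_h(x_i)\big)\delta_{x_i}.$$

Arrays indexed by the families $\Psi_j$ form a separable Banach space under the weighted norm that defines $\mathcal N$. By decoupling, it suffices to bound $\mathcal N(U')$, where

$$U'=\frac1m\sum_i\mu(x_i)^{-\vartheta-1}\xi_i'(x_i)\,\delta_{x_i},\qquad\xi_i'(x)=\frac1{m-1}\sum_{k\ne i}k_h(x,x_k')-\mu_h(x).$$

Choose a $\sqrt h$-net of $\mathcal M_x$ with at most $Ch^{-d/2}\le Cm$ points. By Bernstein's inequality, with high probability $m^{-1}\sum_kk_{2h}(z,x_k')\le C$ at every net point $z$. Moreover, $k_h(x,\cdot)\le Ck_{2h}(z,\cdot)$ when $\|x-z\|\le\sqrt h$. Hence $\max_i\|\xi_i'\|_\infty\le C$ on this event.

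Condition on a sample $(x_k')$ in this event, and apply Lemma B.5 with $\psi_i=\psi\mu^{-\vartheta-1}\xi_i'$. With high probability,

$$\mathcal N(U'-\bar U)\le C\Gamma_d\sqrt{\ell/m},$$

where $\bar U$ is the conditional mean of $U'$. This mean satisfies

$$\bar U(\psi)=\frac1m\sum_k\big(\tilde\psi(x_k')-\mathbb E\tilde\psi(x_k')\big),\qquad\tilde\psi(z)=\int\psi\,\mu^{-\vartheta}\,k_h(\cdot,z)\,d\omega.$$

The functions $\tilde\psi$ satisfy (20), because $k_h$ is symmetric with uniformly bounded integrals. Another application of Lemma B.5 gives $\mathcal N(\bar U)\le C\Gamma_d\sqrt{\ell/m}$. This proves (22).

*Conclusion.* We have $\hat f_i=\hat p_i/\tilde P_{-1}(1)$. Hence

$$\hat P=\tilde P_\theta/\tilde P_\theta(1),\qquad\bar w_x=\tilde P_{-1}(1)^\theta\,\tilde P_\theta(1).$$

Use (22) for $\vartheta\in\{\theta,-1\}$, both at $\varepsilon$ and at $1/2$, and normalize as in (21). This gives

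$$\|\hat P-P\|_\varepsilon\le C\big(\Gamma_{d_1}\sqrt{\ell/m}+\kappa_1/\varepsilon\big),$$

$$\|\hat P-P\|_{1/2}+\big|\bar w_x-\|\mu\|_{L^2}^{2\theta}Z_x\big|\le C\big(\sqrt{\ell/m}+\kappa_1\big).$$

The analogous bounds hold for $\hat Q$. Insert them in Proposition 3.1, noting that $\varepsilon^{(d+1)/2}/\varepsilon\le1$. Finally, replacing $\sqrt{\bar w_x\bar w_y}$ in (3) by $\lambda'$ multiplies each entry by $1+O(\sqrt{\ell/m}+\kappa)$. Both stated bounds absorb this factor, as in Appendix B.4. ∎

## References

[1] K. Li, Y. Kluger, B. Landa. Density-reweighted entropic optimal transport: decoupling geometry from sampling density. arXiv:2608.16506, 2026.

[2] M. Cuturi. Sinkhorn distances: lightspeed computation of optimal transport. *NeurIPS*, 2013.

[3] B. Landa. Scaling positive random matrices: concentration and asymptotic convergence. arXiv:2012.06393, 2020.

[4] D. Duan, H. Lyu, W. Powell. Scaling limit of Sinkhorn-rescaled random matrices via stability of static Schrödinger bridges. arXiv:2604.23461, 2026.

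[5] P. Rigollet, A. J. Stromme. On the sample complexity of entropic optimal transport. *Ann. Statist.*, 2025.

[6] G. Carlier, L. Chizat, M. Laborde. Displacement smoothness of entropic optimal transport. arXiv:2210.00225, 2022.

[7] D. Belomestny. Uniform statistical convergence of empirical Sinkhorn potentials with exponential and polynomial dependence on the regularization parameter. arXiv:2608.29152, 2026.

[8] A. J. Stromme. Minimum intrinsic dimension scaling for entropic optimal transport. arXiv:2306.03398, 2023.

[9] A. González-Sanz, M. Nutz, A. J. Stromme. Finite-sample bounds for regularized optimal transport. Preprint, 2026.

[10] P. K. Leung, R. Okada, S. L.-H. Wong. Minimax estimation in entropic optimal transport. arXiv:2612.36049, 2026.

[11] K. Kato, B. Wang. Stability of entropic maps with statistical applications. arXiv:2612.46993, 2026.

[12] L. Boccardo, T. Gallouët. Non-linear elliptic and parabolic equations involving measure data. *J. Funct. Anal.* 87, 1989.

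[13] A. Delalande, Q. Mérigot. Quantitative stability of optimal transport maps under variations of the target measure. *Duke Math. J.* 172, 2023.

[14] G. Carlier, P. Pegon, L. Tamanini. Convergence rate of general entropic optimal transport costs. *Calc. Var. Partial Differential Equations* 62, 2023.

[15] B. Delyon, F. Portier. Integral approximation by kernel smoothing. *Bernoulli* 22, 2016.

[16] M. Nutz. *Introduction to Entropic Optimal Transport*. Lecture notes, Columbia University, 2021.

[17] I. Daubechies. *Ten Lectures on Wavelets*. SIAM, 1992.

[18] R. R. Coifman, S. Lafon. Diffusion maps. *Appl. Comput. Harmon. Anal.* 21, 2006.

[19] V. H. de la Peña, S. J. Montgomery-Smith. Decoupling inequalities for the tail probabilities of multivariate U-statistics. *Ann. Probab.* 23, 1995.
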